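\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\sT{{\sf T}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\normal{{\sf N}}
\def\cT{{\mathcal T}}
\def\PL{{\rm PL}}
\def\eps{\varepsilon}
\def\eqd{\stackrel{\rm d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\bc{{\boldsymbol c}}
\def\be{{\boldsymbol e}}
\def\bff{{\boldsymbol f}}
\def\bg{{\boldsymbol g}}
\def\bh{{\boldsymbol h}}
\def\bl{{\boldsymbol \ell}}
\def\bp{{\boldsymbol p}}
\def\br{{\boldsymbol r}}
\def\bs{{\boldsymbol s}}
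\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bA{{\boldsymbol A}}
\def\bB{{\boldsymbol B}}
\def\bD{{\boldsymbol D}}
\def\bH{{\boldsymbol H}}
\def\bI{{\boldsymbol I}}
\def\bK{{\boldsymbol K}}
\def\bL{{\boldsymbol L}}
\def\bM{{\boldsymbol M}}
\def\bO{{\boldsymbol O}}
\def\bP{{\boldsymbol P}}
\def\bR{{\boldsymbol R}}
\def\bU{{\boldsymbol U}}
\def\bV{{\boldsymbol V}}
\def\bZ{{\boldsymbol Z}}
\def\bzero{{\boldsymbol 0}}
\def\brho{{\boldsymbol \rho}}
\def\bxi{{\boldsymbol \xi}}
\def\bXi{{\boldsymbol \Xi}}
\def\bSigma{{\boldsymbol \Sigma}}
\def\tB{\widetilde{\boldsymbol B}}
\def\tP{\widetilde{\boldsymbol P}}
\def\tR{\widetilde{\boldsymbol R}}
\def\tc{\tilde{\boldsymbol c}}
\def\bxl{\hat{\boldsymbol x}^{\rm L}}
\def\bxs{\hat{\boldsymbol x}^{\rm s}}

\title{A Short Proof of the Joint Law of Linear and Spectral Estimators in Generalized Linear Models}
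\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a generalized linear model with a Gaussian sensing matrix. Mondelli, Thrampoulidis and Venkataramanan determined the limit of the joint empirical distribution of the signal, the linear estimator and the spectral estimator, and deduced how best to combine the two estimators. Their proof rests on state evolution for approximate message passing and on an earlier spectral gap theorem obtained with free probability. We give a short proof of their theorem that uses neither. Rotational invariance reduces the statement to the limits of four scalar products. We compute these from the eigenvalue equation, by resampling the sensing matrix along one direction. The spectral gap follows from one application of Gordon's inequality. The limiting overlap of the spectral estimator is derived along the way, and only textbook results are quoted.
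\end{abstract}

\section{Introduction}

A generalized linear model (GLM) links an unknown signal $\bx\in\R^d$ to $n$ observations through
\begin{equation}\label{eq:model}
y_i\sim p(\,\cdot\mid\<\bx,\ba_i\>),\qquad i=1,\ldots,n,
\end{equation}
where the sensing vectors $\ba_i$ and the channel $p$ are known. Phase retrieval and one-bit sensing are two examples. Iterative methods for recovering $\bx$ need a starting point, and two choices are standard. The \emph{linear estimator} $\bxl$ is a multiple of $\sum_i\cT_L(y_i)\ba_i$. The \emph{spectral estimator} $\bxs$ is the top eigenvector of $\sum_i\cT_s(y_i)\ba_i\ba_i^\sT$. The preprocessing functions $\cT_L$ and $\cT_s$ are chosen by the user.

Suppose that the sensing vectors are Gaussian and that $n/d\to\delta\in(0,\infty)$. The overlap of $\bxl$ with $\bx$ is then given by the law of large numbers. The overlap of $\bxs$ was computed by Lu and Li \cite{LL20} for $\cT_s\ge0$, and by Mondelli and Montanari \cite{MM19}, using free probability, for $\cT_s$ of either sign. To combine the estimators one must also know how they depend on each other. This is the content of the main theorem of Mondelli, Thrampoulidis and Venkataramanan \cite[Theorem 1]{MTV22}: coordinate by coordinate, the rescaled estimators look like two observations of the signal in correlated Gaussian noise, with an explicit covariance.

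The proof in \cite{MTV22} constructs an approximate message passing (AMP) algorithm that starts at $\bxl$ and converges to $\bxs$. It invokes the state evolution theorem \cite{Ran11,JM13} and the spectral gap of \cite{MM19}. It then analyzes the fixed points of state evolution, shows that successive iterates become close, and passes to a double limit in the dimension and the number of iterations. The same strategy gives the joint law in mixed GLMs \cite{ZMV22}, and it underlies analyses of spectrally initialized algorithms \cite{MV21,CS25,ZJVM26}. All the proofs of the joint law that we know of go through AMP, although the statement involves no iteration. This suggests the following question:
\begin{center}
\emph{Can the joint law be read directly from the eigenvalue equation?}
\end{center}

We show that it can. Our proof has three short lemmas. The first reduces the theorem to the convergence of four scalar products. The second bounds the spectrum of the spectral matrix on the orthogonal complement of $\bx$. The third evaluates bilinear forms of the corresponding resolvent at a real point, and it delivers the top eigenvalue, the overlap of $\bxs$ and the correlation of $\bxs$ with $\bxl$ together. We obtain the whole theorem, with almost sure convergence, signed $\cT_s$ and pseudo-Lipschitz test functions of any order. No result of \cite{MTV22,LL20,MM19} is assumed, and neither is the Marchenko--Pastur law. The most advanced input is Gordon's comparison inequality \cite{Gor85}.

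Several of the ideas come from earlier work. Rotational invariance is used in \cite[Section 5.4]{MTV22} to bound moments, and \cite[Remark 3.1]{MTV22} points out that it gives the law of a single estimator. Splitting off the signal direction and obtaining the overlap as a derivative follow \cite{LL20}. Locating an outlier through the resolvent of the noise is a standard method \cite{BGN11}. The closest use of it is by Krzakala, Mergny and Piccolo \cite{KMP26}, who locate the outlier and prove weak recovery in the more general multi-index setting; they control the noise spectrum through a matrix Dyson equation and a comparison with a free operator. Gordon's inequality was applied to spectral initializers by Stojnic \cite{Sto25} and to spectral edges of two-view models in \cite{DHL26}. The geometric form in which we use it is the idea behind the Wasserstein bound of Montanari and Zhou \cite{MZ22} for one-dimensional projections. Finally, our third lemma is a deterministic equivalent of a well-known type \cite{SB95,KY17}, and its proof is a variant of the leave-one-out method in which an arbitrary direction is resampled. Our contribution is the short, self-contained route from these ideas to the joint law.

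Section \ref{sec:prel} fixes the setting, Section \ref{sec:main} states the theorem, and Section \ref{sec:proof} proves it. The textbook inequalities that we quote are stated in Appendix \ref{app:aux}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\be_i$ for the standard basis vectors, and $\lambda_1(\bM)\ge\lambda_2(\bM)\ge\cdots$ for the eigenvalues of a symmetric matrix. A scalar added to a matrix stands for that multiple of the identity. Limits are taken as $d\to\infty$ with $n/d\to\delta\in(0,\infty)$. Positive constants $c,C$ do not depend on $d$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-cd}$. By the Borel--Cantelli lemma, it then holds almost surely for all large $d$.

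A function $\Psi:\R^m\to\R$ is \emph{pseudo-Lipschitz of order $k$}, written $\Psi\in\PL(k)$, if
\[
|\Psi(\bs)-\Psi(\bs')|\le C\big(1+\|\bs\|^{k-1}+\|\bs'\|^{k-1}\big)\|\bs-\bs'\|\qquad\text{for all }\bs,\bs'\in\R^m.
\]

\subsection{Generalized Linear Model}\label{sec:glm}

The signal $\bx\in\R^d$ is deterministic, with $\|\bx\|^2=d$. (A random signal independent of the sensing vectors is handled by conditioning.) The matrix $\bA\in\R^{n\times d}$ has i.i.d.\ $\normal(0,1/d)$ entries and rows $\ba_i^\sT$. Put $\bg=\bA\bx$. Given $\bA$, the observations $y_i\sim p(\cdot\mid g_i)$ are independent. Thus the pairs $(g_i,y_i)$ are i.i.d.\ copies of $(G,Y)$, where $G\sim\normal(0,1)$ and $Y\sim p(\cdot\mid G)$.

As in \cite{MTV22}, the strong law of large numbers will be applied to these pairs, so we regard them as the first $n$ terms of one i.i.d.\ sequence. Nothing else is assumed about how different dimensions are coupled; see also Remark \ref{rem:coupling}.

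\subsection{Linear Estimator}

For $\cT_L:\R\to\R$, applied entrywise to vectors, let $Z_L=\cT_L(Y)$ and define
\begin{equation}\label{eq:lin}
\bxl=\frac{\sqrt d}{n}\bA^\sT\cT_L(\by),\qquad
n_L=\sqrt{(\E\{GZ_L\})^2+\E\{Z_L^2\}/\delta},\qquad
\rho_L=\frac{\E\{GZ_L\}}{n_L}.
\end{equation}

\subsection{Spectral Estimator}

For $\cT_s:\R\to\R$, let $Z_s=\cT_s(Y)$, $z_i=\cT_s(y_i)$ and $\bZ=\diag(z_1,\ldots,z_n)$. The spectral estimator $\bxs$ is a unit eigenvector for the largest eigenvalue of
\[
\bD=\bA^\sT\bZ\bA,
\]
with its sign fixed by $\<\bxs,\bx\>\ge0$. The assumptions of \cite{MTV22} on $Z_s$ are the following.

\smallskip
\textbf{(A1)} $Z_s$ is not almost surely zero.

\textbf{(A2)} $Z_s$ is bounded. We denote its essential supremum by $\tau$.

\textbf{(A3)} Both $\E\{Z_s/(\lambda-Z_s)^2\}$ and $\E\{Z_sG^2/(\lambda-Z_s)\}$ tend to $+\infty$ as $\lambda\downarrow\tau$.
\smallskip

Note that \textbf{(A3)} forces $\tau>0$. For $\lambda>\tau$, set
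\begin{equation}\label{eq:phipsi}
\phi(\lambda)=\E\Big\{\frac{\lambda Z_sG^2}{\lambda-Z_s}\Big\},\qquad
\psi_\delta(\lambda)=\frac{\lambda}{\delta}+\E\Big\{\frac{\lambda Z_s}{\lambda-Z_s}\Big\}.
\end{equation}
Both functions are smooth. Since $\lambda z/(\lambda-z)=z+z^2/(\lambda-z)$, the function $\phi$ is strictly decreasing and $\psi_\delta$ is strictly convex. Let $\bar\lambda$ be the minimizer of $\psi_\delta$, and let $\lambda_*>\tau$ solve $\psi_\delta(\max\{\lambda,\bar\lambda\})=\phi(\lambda)$. There is exactly one solution, because the left side is nondecreasing and unbounded while the right side decreases from $+\infty$. The theorem concerns the regime $\psi_\delta'(\lambda_*)>0$. In this regime $\lambda_*>\bar\lambda$, and so
\begin{equation}\label{eq:star}
\lambda_*>\tau>0,\qquad\psi_\delta(\lambda_*)=\phi(\lambda_*),\qquad\psi_\delta'(\lambda_*)>0.
\end{equation}

\section{Main Results}\label{sec:main}

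The remaining assumptions of \cite{MTV22} involve an order $k\ge2$.

\smallskip
\textbf{(B1)} The empirical distribution of the entries of $\bx$ converges weakly to the law of a random variable $X$, and $\frac1d\sum_i|x_i|^{2k-2}\to\E\{|X|^{2k-2}\}<\infty$. Also, $\E\{|Y|^{2k-2}\}<\infty$.

\textbf{(B2)} Both $\cT_L$ and $\cT_s$ are Lipschitz, $\cT_s$ is bounded, and $\E\{GZ_L\}\ne0$.
\smallskip

Since $2\le k\le 2k-2$, these assumptions imply
\begin{equation}\label{eq:moments}
\frac1d\sum_{i=1}^d|x_i|^k\to\E\{|X|^k\}<\infty,\qquad 0<\E\{Z_L^2\}<\infty.
\end{equation}
Define
\begin{equation}\label{eq:rhoq}
\rho_s=\sqrt{\frac{\psi_\delta'(\lambda_*)}{\psi_\delta'(\lambda_*)-\phi'(\lambda_*)}},\qquad
q=\frac{\rho_s}{n_L}\,\E\Big\{\frac{Z_LG}{1-Z_s/\lambda_*}\Big\}.
\end{equation}

\subsection{Joint Distribution of the Two Estimators}

\begin{theorem}[{\cite[Theorem 1]{MTV22}}]\label{th:main}
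Suppose that \textbf{(A1)}--\textbf{(A3)} and \textbf{(B1)}--\textbf{(B2)} hold and that $\psi_\delta'(\lambda_*)>0$. Put $\bx^{\rm L}=\sqrt d\,\bxl/n_L$ and $\bx^{\rm s}=\sqrt d\,\bxs$. Then, almost surely, every $\Psi:\R^3\to\R$ in $\PL(k)$ satisfies
\begin{equation}\label{eq:main}
\lim_{d\to\infty}\frac1d\sum_{i=1}^d\Psi(x_i,x_i^{\rm L},x_i^{\rm s})=\E\{\Psi(X,\ \rho_LX+W_L,\ \rho_sX+W_s)\},
\end{equation}
where $(W_L,W_s)$ is a centered Gaussian vector, independent of $X$, with covariance matrix
\begin{equation}\label{eq:Sigma}
\begin{pmatrix}1-\rho_L^2&q-\rho_L\rho_s\\ q-\rho_L\rho_s&1-\rho_s^2\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{remark}[Which assumptions are used?]
The proof uses only \textbf{(A2)}, \eqref{eq:star}, \eqref{eq:moments} and the weak convergence in \textbf{(B1)}. Hence the preprocessing functions may be discontinuous, $\E\{GZ_L\}$ may vanish, and no moments of order $2k-2$ are needed.
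\end{remark}

\subsection{Optimal Combination}

For completeness we recall how \cite[Theorem 2]{MTV22} follows; this step is unchanged. Write $X_L=\rho_LX+W_L$, $X_s=\rho_sX+W_s$ and $F_*(X_L,X_s)=\E\{X\mid X_L,X_s\}$.

\begin{corollary}
In the setting of Theorem \ref{th:main}, let $f:\R^2\to\R$ be in $\PL(\lfloor k/2\rfloor)$, with $\E\{f(X_L,X_s)^2\}>0$, and let it act entrywise. Then, almost surely,
\[
\frac{|\<f(\bx^{\rm L},\bx^{\rm s}),\bx\>|}{\|f(\bx^{\rm L},\bx^{\rm s})\|\,\|\bx\|}\to
\frac{|\E\{Xf(X_L,X_s)\}|}{\sqrt{\E\{f(X_L,X_s)^2\}}}\le\sqrt{\E\{F_*(X_L,X_s)^2\}}.
\]
If $F_*\in\PL(\lfloor k/2\rfloor)$, then $f=F_*$ attains the bound.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the $\PL(k)$ functions $af(b,c)$ and $f(b,c)^2$ of $(a,b,c)$. Then use $\E\{Xf\}=\E\{F_*f\}$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

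\subsection{Proof Sketch}

A rotation that fixes $\bx$ does not change the law of $(\bxl,\bxs)$. Therefore only the scalar products among $\bx$, $\bxl$ and $\bxs$ matter (Lemma \ref{lem:rot}), and it is enough to prove that, almost surely,
\begin{equation}\label{eq:four}
\frac{\<\bxl,\bx\>}{\sqrt d}\to n_L\rho_L,\qquad\|\bxl\|\to n_L,\qquad
\frac{\<\bxs,\bx\>}{\sqrt d}\to\rho_s,\qquad\<\bxl,\bxs\>\to n_Lq.
\end{equation}
The first two limits are laws of large numbers. For the other two, we fix $t=\delta\psi_\delta(\lambda)$ and solve the $d-1$ components of $\bD\bv=t\bv$ that are orthogonal to $\bx$. Lemma \ref{lem:res} shows that, inside scalar products, $\bA\bv$ may be replaced by the vector with entries $\frac{\lambda}{\lambda-z_i}\frac{g_i}{\sqrt d}$. This is the source of both $\phi$ and $q$. In the limit, the last component of the eigenvalue equation reads $\phi(\lambda)=\psi_\delta(\lambda)$, which holds at $\lambda_*$. So $\bv$ is an approximate eigenvector, and the spectral gap from Lemma \ref{lem:edge} aligns it with $\bxs$.

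\subsection{Reduction to Scalar Products}

\begin{lemma}\label{lem:rot}
Suppose that the empirical distribution of $\bx$ converges weakly to the law of $X$, and that $\frac1d\sum_i|x_i|^k\to\E\{|X|^k\}<\infty$. Let $\bV\in\R^{d\times2}$ be a random matrix, with rows $\bV_i$, such that $\bO\bV\eqd\bV$ for every orthogonal $\bO$ with $\bO\bx=\bx$. Assume that, almost surely,
\[
\brho_d:=\bV^\sT\bx/d\to\brho,\qquad\bSigma_d:=\bV^\sT\bV/d-\brho_d\brho_d^\sT\to\bSigma,
\]
with deterministic limits. Then, almost surely, for every $\Psi\in\PL(k)$,
\[
\frac1d\sum_{i=1}^d\Psi(x_i,\bV_i)\to\E\{\Psi(X,\ X\brho+\bSigma^{1/2}\bxi)\},
\]
where $\bxi\sim\normal(\bzero,\bI_2)$ is independent of $X$.
\end{lemma}

\begin{proof}
By the polar decomposition, $\bV=\bx\brho_d^\sT+\sqrt d\,\bU\bSigma_d^{1/2}$, where the columns of $\bU$ form an orthonormal pair in $\bx^\perp$. Apply an independent, uniformly distributed orthogonal map that fixes $\bx$. This preserves the law of $\bV$, and it makes $\bU$ uniform and independent of $(\brho_d,\bSigma_d)$. A uniform pair can be written as $\bH(\bH^\sT\bH)^{-1/2}$, where $\bH=\bXi-\bx\bx^\sT\bXi/d$ and $\bXi\in\R^{d\times2}$ has i.i.d.\ rows $\bxi_i\sim\normal(\bzero,\bI_2)$. Thus
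\begin{equation}\label{eq:rep}
\bV=\bx\brho_d^\sT+\bH(\bH^\sT\bH/d)^{-1/2}\bSigma_d^{1/2}
\end{equation}
in law. By sampling $\bXi$ from its conditional law given the right side, we may assume that \eqref{eq:rep} holds almost surely, on a larger probability space.

An average of $d$ independent variables with uniformly bounded fourth moments has fourth central moment $O(d^{-2})$. By Borel--Cantelli, it differs from its mean by $o(1)$ almost surely, however the dimensions are coupled. We apply this to $\bxi_i\bxi_i^\sT$, to $\|\bxi_i\|^k$, and to a countable convergence-determining family of bounded Lipschitz functions of $(x_i,\bxi_i)$. Almost surely, then, $\bXi^\sT\bXi/d\to\bI_2$, and the empirical distribution of $\bs_i=(x_i,\bxi_i)$ converges weakly to the law of $(X,\bxi)$, along with the mean of $|x_i|^k+\|\bxi_i\|^k$. Also, $\bXi^\sT\bx/d\sim\normal(\bzero,\bI_2/d)$ tends to zero almost surely.

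On this event, \eqref{eq:rep} says that $(x_i,\bV_i)=\bL_d\bs_i$ for all $i$, where the $3\times3$ matrices $\bL_d$ converge to the map $\bL:(x,\bxi)\mapsto(x,\,x\brho+\bSigma^{1/2}\bxi)$. For $\Psi\in\PL(k)$,
\[
\frac1d\sum_i|\Psi(\bL_d\bs_i)-\Psi(\bL\bs_i)|\le C\|\bL_d-\bL\|\cdot\frac1d\sum_i(1+\|\bs_i\|^k)\to0.
\]
Finally, $\Psi\circ\bL$ is continuous and bounded by $C(1+|x|^k+\|\bxi\|^k)$. By uniform integrability, its empirical mean tends to $\E\{\Psi(\bL(X,\bxi))\}$.
\end{proof}

\subsection{Computing the Scalar Products}

Choose a deterministic orthonormal basis of $\R^d$ whose first vector is $\bx/\sqrt d$. In this basis,
\begin{equation}\label{eq:block}
\bA=[\,\bu\ \ \bB\,],\qquad
\bD=\begin{pmatrix}\bu^\sT\bZ\bu&\bu^\sT\bZ\bB\\ \bB^\sT\bZ\bu&\bP\end{pmatrix},\qquad
\bu=\frac{\bg}{\sqrt d},\qquad\bP=\bB^\sT\bZ\bB.
\end{equation}
The matrix $\bB\in\R^{n\times(d-1)}$ has i.i.d.\ $\normal(0,1/d)$ entries and is independent of $(\bg,\by)$. Put $t_0=\inf_{\lambda>\tau}\delta\psi_\delta(\lambda)$ and, for $t>\lambda_1(\bP)$,
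\[
\bR(t)=(t-\bP)^{-1},\qquad\bK(t)=\bB\bR(t)\bB^\sT.
\]

\begin{lemma}[Bound on the bulk]\label{lem:edge}
For every fixed $t>t_0$, we have $\lambda_1(\bP)<t$ w.o.p.
\end{lemma}

\begin{lemma}[Resolvent]\label{lem:res}
Fix $\lambda>\tau$ with $\psi_\delta'(\lambda)>0$, and let $t=\delta\psi_\delta(\lambda)$, so that $t>t_0$. Let $\ba,\bb\in\R^n$ be functions of $(\bg,\by)$ whose norms almost surely stay bounded as $d\to\infty$. Then, almost surely,
\[
\ba^\sT\bK(t)\bb-\ba^\sT(\lambda-\bZ)^{-1}\bb\to0.
\]
\end{lemma}

These lemmas are proved in Sections \ref{sec:edge} and \ref{sec:res}. We first deduce the theorem.

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
All limits in this proof are almost sure. Scalar products do not depend on the basis, so we prove \eqref{eq:four} in the basis of \eqref{eq:block}.

\smallskip
\emph{The linear estimator.} This is the computation of \cite[Appendix A]{MTV22}. With $\bl=\cT_L(\by)/\sqrt d$, we have $\bxl=\frac dn\bA^\sT\bl=\frac dn(\<\bu,\bl\>,\ \bB^\sT\bl)$. The law of large numbers gives $\<\bu,\bl\>\to\delta\,\E\{GZ_L\}$ and $\|\bl\|^2\to\delta\,\E\{Z_L^2\}$. Given $\bl$, the vector $\bB^\sT\bl$ is $\normal(\bzero,\|\bl\|^2\bI_{d-1}/d)$, so $\|\bB^\sT\bl\|/\|\bl\|\to1$ by Lemma \ref{lem:conc}. The first two limits in \eqref{eq:four} follow.

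\smallskip
\emph{An approximate eigenvector.} For $t>\lambda_1(\bP)$, define
\[
\bv(t)=\begin{pmatrix}1\\ \bR(t)\bB^\sT\bZ\bu\end{pmatrix},\qquad
F(t)=\bu^\sT\bZ\bu+\bu^\sT\bZ\bK(t)\bZ\bu.
\]
The function $F$ is convex, and direct computation gives
\begin{equation}\label{eq:exact}
\bA\bv(t)=\bu+\bK(t)\bZ\bu,\qquad(\bD-t)\bv(t)=(F(t)-t)\be_1,\qquad\|\bv(t)\|^2=1-F'(t).
\end{equation}
Let $\lambda$ and $t$ be as in Lemma \ref{lem:res}. Apply that lemma with $\bb=\bZ\bu$, taking first $\ba=\bZ\bu$ and then $\ba=\bl$. Since $\bu+(\lambda-\bZ)^{-1}\bZ\bu=\lambda(\lambda-\bZ)^{-1}\bu$, the law of large numbers yields
\begin{equation}\label{eq:two}
F(t)=\<\bZ\bu,\bA\bv(t)\>\to\delta\phi(\lambda),\qquad
\<\bxl,\bv(t)\>=\frac dn\<\bl,\bA\bv(t)\>\to\E\Big\{\frac{Z_LG}{1-Z_s/\lambda}\Big\}.
\end{equation}
Put $t_*=\delta\psi_\delta(\lambda_*)$ and $\bv=\bv(t_*)$. By \eqref{eq:star} and \eqref{eq:two} we have $F(t_*)\to t_*$, that is, $\|(\bD-t_*)\bv\|\to0$.

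To find $\|\bv\|$, take $\lambda_-<\lambda_*<\lambda_+$ close to $\lambda_*$. By convexity, $F'(t_*)$ lies between the slopes of the chords of $F$ from $t_*$ to $\delta\psi_\delta(\lambda_\pm)$. By \eqref{eq:two}, these slopes tend to $(\phi(\lambda_\pm)-\phi(\lambda_*))/(\psi_\delta(\lambda_\pm)-\psi_\delta(\lambda_*))$. Letting $\lambda_\pm\to\lambda_*$ along sequences, we get
\begin{equation}\label{eq:norm}
\|\bv\|^2=1-F'(t_*)\to1-\frac{\phi'(\lambda_*)}{\psi_\delta'(\lambda_*)}=\frac1{\rho_s^2}.
\end{equation}

\emph{The spectral estimator.} Fix $\eta>0$ with $t_*-\eta>t_0$. By Cauchy interlacing and Lemma \ref{lem:edge}, we have $\lambda_2(\bD)\le\lambda_1(\bP)<t_*-\eta$ for all large $d$. The component $\bv_\perp$ of $\bv$ orthogonal to $\bxs$ therefore satisfies
\[
\eta\|\bv_\perp\|\le\|(\bD-t_*)\bv\|\to0.
\]
The first coordinate of $\bv$ is $1$ and that of $\bxs$ is nonnegative, so \eqref{eq:norm} gives $\|\bxs-\rho_s\bv\|\to0$. Taking first coordinates gives the third limit in \eqref{eq:four}. Taking scalar products with $\bxl$ and using \eqref{eq:two} gives the fourth. Moreover, $\bD$ has an eigenvalue within $o(1)$ of $t_*$, so $\lambda_1(\bD)$ is simple for all large $d$.

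\smallskip
\emph{Conclusion.} Return to the original basis. Let $\bV=[\,\bx^{\rm L}\ \ \bx^{\rm s}\,]$ if $\lambda_1(\bD)$ is simple and $\<\bxs,\bx\>>0$, and let $\bV=\bzero$ otherwise. We have just seen that the first case holds for all large $d$. If $\bO$ is orthogonal and $\bO\bx=\bx$, then $(\bA\bO^\sT,\by)\eqd(\bA,\by)$, and this substitution changes $\bV$ into $\bO\bV$. By \eqref{eq:four}, Lemma \ref{lem:rot} applies with $\brho=(\rho_L,\rho_s)$ and with $\bSigma$ equal to \eqref{eq:Sigma}. Its conclusion is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:edge}}\label{sec:edge}

Condition on $\bZ$, and let $S=\{\bs\in\R^n:\bs^\sT\bZ\bs\ge t\}$. Then $\lambda_1(\bP)\ge t$ if and only if $\bB\bw\in S$ for some unit vector $\bw$. Let $\gamma\in\R$, $\bh\in\R^n$ and $\bh_0\in\R^{d-1}$ have i.i.d.\ $\normal(0,1/d)$ entries, independent of everything else. For unit vectors $\bw\in\R^{d-1}$ and $\bp\in\R^n$, and for $\bs$ in a nonempty compact set $S'\subseteq S$, define
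\[
\mathcal X_{(\bw,\bs),\bp}=\<\bp,\bB\bw-\bs\>+\gamma,\qquad
\mathcal Y_{(\bw,\bs),\bp}=\<\bp,\bh-\bs\>+\<\bw,\bh_0\>.
\]
These processes have the same mean. The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
\[
(1-\<\bw,\bw'\>)(1-\<\bp,\bp'\>)/d,
\]
which is nonnegative and vanishes when $\bw=\bw'$. Gordon's inequality (Lemma \ref{lem:gordon}) thus gives
\[
\prob\Big(\min_{\bw,\bs}\|\bB\bw-\bs\|+\gamma\le0\Big)\le\prob\Big(\min_{\bs}\|\bh-\bs\|-\|\bh_0\|\le0\Big).
\]
Since $\prob(\gamma\le0)=1/2$, letting $S'$ increase to $S$ gives the following bound, which is trivial if $S$ is empty:
\[
\prob(\lambda_1(\bP)\ge t)\le2\,\prob\big(\|\bs-\bh\|\le\|\bh_0\|\text{ for some }\bs\in S\big).
\]
Now choose $\lambda>\tau$ with $\delta\psi_\delta(\lambda)<t$. For $z<\lambda$ and real $s,h$,
\[
\lambda(s-h)^2+\frac{\lambda z}{\lambda-z}h^2-zs^2=\frac{((\lambda-z)s-\lambda h)^2}{\lambda-z}\ge0.
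\]
Summing this over the coordinates, using $\lambda>0$ and removing the conditioning, we obtain
\[
\prob(\lambda_1(\bP)\ge t)\le2\,\prob\Big(\lambda\|\bh_0\|^2+\sum_{i=1}^n\frac{\lambda z_i}{\lambda-z_i}h_i^2\ge t\Big).
\]
The mean of the random variable on the right tends to $\delta\psi_\delta(\lambda)<t$. By Lemma \ref{lem:conc}(i), the probability is at most $Ce^{-cd}$.\qed

\subsection{Proof of Lemma \ref{lem:res}}\label{sec:res}

To begin with, let $t>t_0$ be arbitrary. We omit the argument $t$ and write $\mu=d/\tr\bR$. By Lemmas \ref{lem:edge} and \ref{lem:conc}(iii), w.o.p.,
\begin{equation}\label{eq:good}
\|\bB\|\le C,\qquad C^{-1}\bI\preceq\bR\preceq C\bI,\qquad\bzero\preceq\bK\preceq C\bI,\qquad C^{-1}\le\mu\le C.
\end{equation}

\emph{Step 1: resampling one direction.} Fix $\eps>0$, and let $\bff,\bb\in\R^n$ be unit vectors that are functions of $(\bg,\by)$. We claim that
\begin{equation}\label{eq:key}
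|\bff^\sT(\mu-\bZ)\bK\bb-\bff^\sT\bb|\le\eps\qquad\text{w.o.p.},
\end{equation}
with constants that do not depend on $\bff$ or $\bb$.

Let $\bc=\bB^\sT\bff$, let $\tc\sim\normal(\bzero,\bI_{d-1}/d)$ be independent of everything else, and set
\[
\tB=(\bI-\bff\bff^\sT)\bB+\bff\tc^\sT=\bB-\bff(\bc-\tc)^\sT.
\]
Given $(\bg,\by)$, the matrix $\tB$ has the law of $\bB$ and is independent of $\bc\sim\normal(\bzero,\bI_{d-1}/d)$. Define $\tP$ and $\tR$ from $\tB$ as before; they too satisfy \eqref{eq:good} w.o.p. Put
\[
\bw=\bR\bB^\sT\bb,\qquad\bp=\bb+\bZ\bB\bw,\qquad\alpha=\<\bff,\bp\>,\qquad\beta=\<\bc-\tc,\bw\>.
\]
Then $t\bw=\bB^\sT\bp=\tB^\sT\bp+\alpha(\bc-\tc)$ and $\bZ\tB\bw=\bp-\bb-\beta\bZ\bff$. Since $\tc=\tB^\sT\bff$, it follows that
\[
(t-\tP)\bw=\alpha\bc+\tB^\sT(\bb-\alpha\bff+\beta\bZ\bff).
\]
Multiply by $\bc^\sT\tR$ and note that $\bc^\sT\bw=\bff^\sT\bK\bb$. This gives the exact identity
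\begin{equation}\label{eq:identity}
\bff^\sT\bK\bb=\alpha\,\bc^\sT\tR\bc+\bc^\sT\tR\tB^\sT(\bb-\alpha\bff+\beta\bZ\bff).
\end{equation}

The scalars $\alpha$ and $\beta$ depend on $\bc$, but they are bounded w.o.p.\ by \eqref{eq:good}, and nothing more is needed. Fix $\eps'>0$ and apply Lemma \ref{lem:conc}(ii) conditionally on $(\bg,\by,\tB)$. We get, w.o.p.,
\[
|\bc^\sT\tR\bc-\tr\tR/d|\le\eps',\qquad|\bc^\sT\tR\tB^\sT\br|\le\eps'\quad\text{for each }\br\in\{\bb,\bff,\bZ\bff\}.
\]
Since $\bB-\tB$ has rank at most one, $\bR-\tR=\bR(\bP-\tP)\tR$ has rank at most two. Hence $|\tr\bR-\tr\tR|\le C$ w.o.p. So \eqref{eq:identity} gives $|\bff^\sT\bK\bb-\alpha/\mu|\le C(\eps'+1/d)$ w.o.p., with $C$ independent of $\eps'$. As $\alpha=\bff^\sT\bb+\bff^\sT\bZ\bK\bb$, multiplying by $\mu$ proves \eqref{eq:key}.

\smallskip
\emph{Step 2: the limit of $\mu$.} Take $\bff=\bb=\be_i$ in \eqref{eq:key}. By a union bound and Borel--Cantelli,
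\[
\max_{i\le n}|(\mu-z_i)K_{ii}-1|\to0\qquad\text{almost surely}.
\]
Since $0\le K_{ii}\le C$, we have $\mu-\max_iz_i\ge1/(2C)$ for large $d$, and $K_{ii}=1/(\mu-z_i)+o(1)$ uniformly in $i$. Multiply the identity $t\tr\bR=d-1+\tr(\bP\bR)=d-1+\sum_iz_iK_{ii}$ by $\mu/d$ to obtain
\[
t=\mu+\frac1d\sum_{i=1}^n\frac{\mu z_i}{\mu-z_i}+o(1).
\]
Almost surely, the empirical distribution of the $z_i$ converges weakly to the law of $Z_s$, and so $\max_iz_i\to\tau$. Hence every limit point $\nu$ of the bounded sequence $\mu=\mu(t)$ satisfies
\begin{equation}\label{eq:root}
\nu>\tau,\qquad\delta\psi_\delta(\nu)=t.
\end{equation}

This equation can have two roots. To select one, fix $t'\in(t_0,t)$. We have $\mu(t')\le\mu(t)$, because $\tr\bR(t)$ decreases in $t$. Along a further subsequence, $\mu(t')$ tends to some $\nu'\le\nu$, and \eqref{eq:root} applied at $t'$ gives $\nu'>\tau$ and $\psi_\delta(\nu')<\psi_\delta(\nu)$. By convexity, $\psi_\delta'(\nu)>0$. Now let $t=\delta\psi_\delta(\lambda)$ as in the lemma. Since $\psi_\delta$ is injective on the interval $\{\psi_\delta'>0\}$, we must have $\nu=\lambda$. Thus $\mu\to\lambda$ almost surely.

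\smallskip
\emph{Step 3: conclusion.} By homogeneity, \eqref{eq:key} and Step 2 give $\bff^\sT(\lambda-\bZ)\bK\bb-\bff^\sT\bb\to0$ almost surely, for any functions $\bff,\bb$ of $(\bg,\by)$ whose norms stay bounded. Take $\bff=(\lambda-\bZ)^{-1}\ba$, whose norm is at most $\|\ba\|/(\lambda-\tau)$.\qed

\begin{remark}[Other couplings of the dimensions]\label{rem:coupling}
The convention of Section \ref{sec:glm} was used only for the almost sure convergence of the averages of $\chi(z_i)$, $g_i^2\chi(z_i)$, $g_i\cT_L(y_i)\chi(z_i)$ and $\cT_L(y_i)^2$, with $\chi$ bounded. Under an arbitrary coupling, the first two converge by the fourth moment bound in the proof of Lemma \ref{lem:rot}. If the last converges to $\E\{Z_L^2\}$, then the third converges to its mean as well, by truncating $\cT_L$ and applying Cauchy--Schwarz to the remainder. Conversely, \eqref{eq:main} implies the first two limits in \eqref{eq:four}, and by the formula for $\bxl$ above these force $\frac1n\sum_i\cT_L(y_i)^2\to\E\{Z_L^2\}$. So the proof covers every coupling under which the theorem is true.
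\end{remark}

{\small

}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Gordon's inequality]\label{lem:gordon}
Let $I$ and $J$ be nonempty compact metric spaces. Let $\mathcal X$ and $\mathcal Y$ be Gaussian processes on $I\times J$ with continuous paths and equal means. Suppose that $\Cov(\mathcal X_{i,j},\mathcal X_{i',j'})\ge\Cov(\mathcal Y_{i,j},\mathcal Y_{i',j'})$ for all indices, with equality whenever $i=i'$. Then, for every real $r$,
\[
\prob\Big(\min_i\max_j\mathcal X_{i,j}\le r\Big)\le\prob\Big(\min_i\max_j\mathcal Y_{i,j}\le r\Big).
\]
\end{lemma}

For finite $I$ and $J$, this is a special case of \cite[Theorem 1.1]{Gor85} (see also \cite[Section 3.3]{LT91}), with the common means absorbed into the thresholds. The compact case follows by taking finer and finer finite nets, since almost sure limits preserve stochastic order.

\begin{lemma}[Standard tail bounds]\label{lem:conc}
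Fix $C_0,\eps>0$. Each of the following holds w.o.p., with constants that depend only on $C_0$ and $\eps$.
\begin{enumerate}
\item[(i)] The sum $\sum_{j\le m}\theta_jh_j^2$ is within $\eps$ of its mean. Here $m\le C_0d$, $h_j\sim\normal(0,1/d)$, $|\theta_j|\le C_0$, and all the $\theta_j$ and $h_j$ are independent.
\item[(ii)] $|\bc^\sT\bM\bc-\tr\bM/d|\le\eps$ and $|\<\bc,\br\>|\le\eps$. Here $\bc\sim\normal(\bzero,\bI_{d-1}/d)$, and the symmetric matrix $\bM$ and the vector $\br$ are deterministic, with norms at most $C_0$.
\item[(iii)] A matrix with i.i.d.\ $\normal(0,1/d)$ entries and at most $C_0d$ rows and columns has norm at most $C$.
\end{enumerate}
\end{lemma}

Part (i) is Bernstein's inequality \cite[Theorem 2.8.1]{Ver18}. Part (ii) follows from (i), after diagonalizing $\bM$, and from the Gaussian tail bound. Part (iii) is \cite[Theorem 4.4.5]{Ver18}.

\end{document}
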